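# On Sharp Cost Guarantees and Invariant Counterfactual Explanations under Predictive Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual recommendation tells a declined individual what to change in order to be accepted. Under *predictive multiplicity*, it should also work for a competing classifier. Pawelczyk, Broelemann and Kasneci (2020) bounded the expected cost of satisfying two known classifiers under a joint error bound, and asked whether invariant recommendations with minimal costs can be generated. We first give the optimal form of their bound. The constant $8^{1-\gamma}$ becomes $2^{-\gamma}$, and the result extends sharply to any finite number of classifiers. We then remove the error bound and obtain a cost guarantee for arbitrary classifiers and arbitrary data. Finally, we remove the need to know the competitor. A single randomized rule fails with probability at most $\delta$ under every competitor of discrepancy at most $\epsilon$, and costs no more than satisfying the worst *known* competitor of discrepancy $\epsilon/\delta$. For data from a Lipschitz Gaussian generator, we bound its cost in closed form, independently of the dimension. This bound is the exact minimax cost when $\delta$ and the acceptance rate are at most $1/2$.

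## 1 INTRODUCTION

A counterfactual explanation tells a person whose loan was declined which changes would lead to approval. Acting on it takes time, and meanwhile the bank may switch to another model that is just as accurate. Such models are common (Breiman, 2001; Marx et al., 2020). What does it cost to give advice that survives the switch?

**The existing guarantee.** Pawelczyk et al. (2020, Proposition 2) consider a deployed classifier $f$ and a competitor $g$ that obey a joint error bound with constants $\alpha$ and $\gamma$. They bound the expected cost of satisfying both by

$$
\overline{cost}(f,g)\le \alpha\, 8^{1-\gamma}\,\big[B_f+B_g+\Delta(f,g)\big]^{\gamma}. \tag{1}
$$

Here $B_f$ and $B_g$ each depend on one classifier, and $\Delta(f,g)$ measures how far the two scores differ.

**What remains open.** Three scenarios fall outside (1).

- (a) There are many competing models. How does the cost grow with their number?
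- (b) The competitor is arbitrary. The error bound can then fail even if $f$ and $g$ agree on nearly everyone. Is there still a guarantee?
- (c) The competitor has not been trained yet, so the recommendation cannot depend on it. Can it still be invariant and cheap? This is the question with which Pawelczyk et al. close.

**Our contributions.**

- **The optimal form of (1).** Under a weaker assumption, we improve (1) by a factor of at least $2^{3-2\gamma}\ge2$ and extend it to $n$ classifiers. The new bound is attained for all nontrivial values of the quantities in it (Proposition 1). For concave scores, we determine when pairwise error bounds control a family of any size (Proposition 2).
- **A guarantee without an error bound.** For any $f$, we construct individual cost curves that control the cost of every competitor. Each level of these curves is attained by an actual competitor (Proposition 3).
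- **Invariance to unknown competitors.** We give one rule that is invariant to all competitors of small discrepancy, with upper and lower cost bounds on every instance (Proposition 4). Under a Gaussian generative model, it is exactly minimax optimal in the range stated above (Proposition 5).

**Structure.** Section 2 fixes notation and reviews earlier approaches. Section 3 states the guarantees, section 4 evaluates them in two examples, and section 5 concludes. All proofs are in the appendices.

## 2 RELATED WORK

Inputs $x\in\mathbb R^d$ have distribution $\mu$, labels are $y\in\{-1,+1\}$, and costs are measured in a norm $\|\cdot\|$. A classifier is a Borel function $f:\mathbb R^d\to\mathbb R$. Its acceptance region, rejection region and residual are

$$
H_f^+=\{f>0\},\qquad H_f^-=\{f\le0\},\qquad r_f=\max\{0,-f\}.
$$

We write $D^\pm=\{y=\pm1\}$, and $\mathbb E_A$ for expectation conditional on an event $A$. Distances to sets are infima, and the distance to the empty set is $\infty$.

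### 2.1 Approaches with Known Competitors

**Definition 1 (Cost of counterfactual multiplicity).** For a family $\mathcal G$ of classifiers, let $K=\bigcap_{g\in\mathcal G}H_g^+$ and $c^*(\mathcal G;x)=\operatorname{dist}(x,K)$. If $\mathcal G$ is finite and $U=\mathbb R^d\setminus K$ has positive probability, let $\overline{cost}(\mathcal G)=\mathbb E_U[c^*(\mathcal G;x)]$.

For $\mathcal G=\{f,g\}$, this is the left side of (1). On the right side, $\Delta(f,g)=\mathbb E_U|f-g|$ and

$$
B_f=2R_f\,c_f^{\max}+\pi_f\,\mathbb E_{H_f^-\cap D^+}[f]-(1-\pi_f)\,\mathbb E_{H_f^-\cap D^-}[f].
$$

Here $c_f^{\max}=\sup_{H_f^-}|f|$, $\pi_f=\Pr(y=1\mid H_f^-)$, and $R_f$ is the error rate of $f$ on $H_f^-$. The bound builds on the single-model guarantee of Ustun et al. (2019).

Later work on known competitors is mainly algorithmic. Leofante et al. (2023) compute counterfactuals that are valid for a finite set of networks. Jabbari (2026) minimizes the worst-case loss over a finite set of models under a cost budget, and allows randomized recommendations.

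### 2.2 Approaches with Unknown Competitors

Existing methods restrict how the model may change. They assume bounded parameter shifts (Upadhyay et al., 2021), a probabilistic model of retraining (Hamman et al., 2023), or an ellipsoid of near-optimal parameters (Turbal et al., 2025). Jiang et al. (2024) give a survey. We restrict only how much of the accepted data the competitor declines.

**Definition 2 (Discrepancy).** Fix $f$ and a Borel weight $w\ge0$. Let $m(A)=\int_{A\cap H_f^+}w\,d\mu$, and assume that $M=m(\mathbb R^d)$ is positive and finite. The discrepancy of $g$ is $\operatorname{disc}(g)=m(H_g^-)$.

Three choices of $w$ are useful.

- For $w=1$, $\operatorname{disc}(g)$ is at most the probability that $f$ and $g$ disagree.
- For $w=|f|$, it is at most the term $\Delta(f,g)$ of (1), since $|f|\le|f-g|$ on $H_f^+\cap H_g^-$.
- For $w=\max\{0,2\Pr(y=1\mid x)-1\}$, it is at most the excess error of $g$ over the Bayes classifier. This covers all accurate models, whatever their hypothesis class.

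A family with Borel acceptance region $K$ can be treated as the single competitor $\mathbf 1_K$.

Let $P$ be the distribution of the individuals who receive advice, typically $\mu(\cdot\mid H_f^-)$. For $P=\mu$, we have $\mathbb E_P[c^*(f,g;x)]=\mu(U)\,\overline{cost}(f,g)$.

**Definition 3 (Invariant recommendations).** A *rule* is a possibly randomized map $E$ with $E(x)\in H_f^+$ almost surely. Its cost is $\|E(x)-x\|$. It is *$(\epsilon,\delta)$-invariant* if

$$
\Pr\big(g(E(x))\le0\big)\le\delta\quad\text{for every $g$ with }\operatorname{disc}(g)\le\epsilon .
$$

The probability is over $x\sim P$ and the randomness of $E$. Thus $g$ may depend on the rule, but not on its realized draws.

Besides (1), two works are closest to ours. Fawzi et al. (2018, Theorem 3) use Gaussian isoperimetry to find a perturbation that flips two similar classifiers. Their perturbation may depend on both classifiers, whereas the rule in Proposition 5 does not depend on the competitor. Ehyaei et al. (2025) spread recommendations over the accepted data by optimal transport, in order to limit competition between individuals. Our rule also spreads them, in a way that ties its cost to the cost of multiplicity.

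We borrow several ideas. Proposition 1 uses the spanning-tree argument of Hunter (1976). Proposition 2 combines the subgradient characterization of convex error bounds (see Azé and Corvellec, 2004) with the geometry of Jung's theorem, in the spirit of Adiprasito et al. (2020). Propositions 3 and 4 use the simultaneous eating procedure of Bogomolnaia and Moulin (2001), which was designed for fair assignment. To our knowledge, the resulting guarantees are new.

## 3 COST GUARANTEES

### 3.1 The Sharp Cost of Counterfactual Multiplicity

**Assumption 1 (Error bound).** There are $\alpha>0$ and $0<\gamma\le1$ such that $c^*(\mathcal G;x)\le\alpha\,(\sup_{g\in\mathcal G}r_g(x))^\gamma$ for all $x$.

For two classifiers, this is the first of the four inequalities assumed for (1). We omit $\gamma=0$, where the assumption already bounds the cost by $\alpha$.

**Proposition 1 (Sharp cost bound).** *Let $\mathcal G=\{f_1,\dots,f_n\}$ satisfy Assumption 1. Put $a_i=\mathbb E_U[r_{f_i}]<\infty$ and $\Delta_{ij}=\mathbb E_U|r_{f_i}-r_{f_j}|$. For every tree $T$ on $\{1,\dots,n\}$,*

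$$
\overline{cost}(\mathcal G)\le\alpha\Big[\sum_i a_i-\frac12\sum_{ij\in T}(a_i+a_j-\Delta_{ij})\Big]^\gamma. \tag{2}
$$

*In particular,*

$$
\overline{cost}(f,g)\le\alpha\,2^{-\gamma}\big[B_f+B_g+\Delta(f,g)\big]^\gamma. \tag{3}
$$

*Both bounds are sharp. Fix $\alpha,\gamma,T$, numbers $a_i\ge0$ that are not all zero, and $\Delta_{ij}\in[|a_i-a_j|,\,a_i+a_j]$ for $ij\in T$. Some instance in the $\ell_\infty$-norm has these values and gives equality in (2). For $n=2$, it also gives equality in (3) and satisfies all four inequalities assumed for (1).*

For successive model updates, take $T$ to be a path. The bracket in (2) becomes $\frac12(a_1+a_n+\sum_{i<n}\Delta_{i,i+1})$, so intermediate models enter only through their drift.

**Remark 1.** For $f=g$ and $\gamma=1$, (3) gives the single-model bound $\alpha B_f$, while the right side of (1) is twice that. The gain from (2) can be infinite. For a linear $f$ with $\pi_f>0$ and Gaussian data, $c_f^{\max}=\infty$, although the expected residual is finite.

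Proposition 1 needs an error bound for the whole family. For concave scores, which include linear ones, pairwise error bounds can suffice.

**Proposition 2 (From pairs to families).** *Use the Euclidean norm. Let $\mathcal G$ consist of $n\in\{2,3,\dots,\infty\}$ concave, $L$-Lipschitz classifiers, with $K\ne\emptyset$. Suppose that every pair satisfies Assumption 1 with $\gamma=1$ and a common $\alpha\ge1/L$. Then $\mathcal G$ satisfies Assumption 1 with $\gamma=1$ and constant*

$$
\alpha_n=\frac{\alpha}{\sqrt{1-(1-2/n)(\alpha^2L^2-1)}},
$$

*provided that the expression under the root is positive. For each finite $n$, this constant is attained by linear classifiers.*

The threshold is therefore $\alpha L=\sqrt2$. Below it, the constant $\alpha/\sqrt{2-\alpha^2L^2}$ works for any number of models in any dimension. At the threshold, the optimal constant is $\alpha\sqrt{n/2}$, which is unbounded.

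### 3.2 Costs without an Error Bound

From now on, $f$, $\mu$, $P$ and the norm are arbitrary, and Assumption 1 is dropped.

**Proposition 3 (Universal cost curves).** *There are finite functions $\rho_s(x)$, $0\le s<M$, that are nondecreasing and right-continuous in $s$ and do not depend on any competitor. With $\rho_M=\infty$, they satisfy the following.*

*(a) For every classifier $g$, there is a Borel function $\sigma:\mathbb R^d\to[0,M]$ such that*

$$
c^*(f,g;x)\le\rho_{\sigma(x)}(x)\ \text{ for all }x,\qquad \mathbb E_P[\sigma]\le\operatorname{disc}(g). \tag{4}
$$

*In particular, $P\big(c^*(f,g;x)>\rho_\tau(x)\big)\le\operatorname{disc}(g)/\tau$ for $0<\tau<M$.*

*(b) For every $s\in[0,M)$, there is a classifier $g_s$ with $\operatorname{disc}(g_s)\le s$ and $c^*(f,g_s;x)=\rho_s(x)$ for all $x$.*

*(c) Let $P$ have a finite first moment. Let $\bar\rho(x)$ be the infimum of the radii at which the ball around $x$ has $m$-measure greater than $M/2$. For every $\lambda>0$ and every $g$ with $\operatorname{disc}(g)\le M/2$,*

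$$
\mathbb E_P[c^*(f,g;x)]\le \underbrace{\mathbb E_P\Big[\sup_{0\le s\le M}\big(\min\{\rho_s,\bar\rho\}-\lambda s\big)\Big]}_{C_\lambda(f)}+\lambda\operatorname{disc}(g). \tag{5}
$$

*The term $C_\lambda(f)$ is finite and decreases to $\mathbb E_P[\operatorname{dist}(x,\operatorname{supp}m)]$ as $\lambda\to\infty$.*

We highlight two implications.

- **Discrepancy is a shared budget.** By (4), a competitor can push some individuals far along their cost curves, but the average push is at most its discrepancy. By (b), pushing everyone equally far is always possible.
- **Data support is the limit of small multiplicity.** Take $w=1$. As the discrepancy tends to zero, (b) and (c) show that the worst-case cost tends to the expected distance to the support of the accepted data. This is the cost of *data support* recommendations, which Pawelczyk et al. found empirically to be more invariant than sparse ones.

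### 3.3 The Cost of Invariance

The cost $c^*(f,g;x)$ presumes that $g$ is known. Write

$$
\Psi(s)=\sup_{\operatorname{disc}(g)\le s}\mathbb E_P[c^*(f,g;x)]
$$

for its worst case. The next result turns any bound on $\Psi$ into a guarantee for unknown competitors.

**Proposition 4 (Invariant recommendations).** *For every $0<\tau\le M$, there is a rule $E_\tau$ with the following properties.*

*(a) For every classifier $g$, $\Pr(g(E_\tau(x))\le0)\le\operatorname{disc}(g)/\tau$. Hence $E_\tau$ is $(\epsilon,\delta)$-invariant whenever $\epsilon/\delta\le\tau$.*

*(b) For $P$-almost every $x$, its cost is almost surely at most $\rho_\tau(x)$, and its expected cost is at most $\frac1\tau\int_0^\tau\rho_s(x)\,ds$. Consequently,*

$$
\mathbb E\|E_\tau(x)-x\|\le\frac1\tau\int_0^\tau\Psi(s)\,ds. \tag{6}
$$

*Conversely, for $\epsilon<M$, every $(\epsilon,\delta)$-invariant rule costs at least $\rho_\epsilon(x)$ with probability at least $1-\delta$.*

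In this sense, the cost of invariance lies between the curves $\rho_\epsilon$ and $\rho_{\epsilon/\delta}$ on every instance.

**Remark 2.** On a finite data set, the rule is explicit. Give each accepted point a capacity equal to its $m$-mass. All individuals simultaneously consume their nearest point that has capacity left, at total speed one, until time $\tau$. Each is recommended the point they were consuming at a uniformly random time. The number of phases is at most the number of accepted points.

To evaluate (6), we use a generative model as in Fawzi et al. (2018).

**Assumption 2 (Generator).** We have $x=h(z)$, where $z\sim N(0,I_k)$ and $\|h(z)-h(z')\|\le L_h\|z-z'\|_2$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I(u)=\varphi(\Phi^{-1}(u))$.

**Proposition 5 (Minimax cost of invariance).** *Let $w=1$, $P=\mu(\cdot\mid H_f^-)$, $p=\mu(H_f^+)\in(0,1)$ and $0<\tau=\epsilon/\delta<p$. Under Assumption 2, for every classifier $f$,*

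$$
\mathbb E\|E_\tau(x)-x\|\le L_h\left[\frac{I(p)}{1-p}+\frac{I(p)-I(p-\tau)}{\tau}\right]. \tag{7}
$$

*Conversely, let $p\le1/2$, $\delta\le1/2$ and $k\ge2$. Take $h(z)=L_hz$, Euclidean costs, and a linear $f$ with acceptance rate $p$. Then every $(\epsilon,\delta)$-invariant rule has expected cost at least the right side of (7).*

In this range, no method can guarantee a lower cost than $E_\tau$ does. In particular, the passage from $\epsilon$ to $\epsilon/\delta$ in Proposition 4 is necessary.

## 4 EXAMPLES

Both examples are calculations, with $w=1$ and $P=\mu(\cdot\mid H_f^-)$.

**A competitor without an error bound.** Let $\mu$ be uniform on $[-1,1]^d$, use the $\ell_\infty$-norm, and take $f(x)=x_1$. For $0<\epsilon\le1/4$, the small ReLU network

$$
g(x)=\min\{x_1,0\}+\max\{x_1-2\epsilon,0\}
$$

has discrepancy $\epsilon$. At $x_1=\epsilon$, both residuals vanish while the cost is $\epsilon$. Assumption 1 therefore fails, and (1) does not apply.

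The curves of Proposition 3 may be built from any triple as in Lemma 1 (appendix C). Here $M=1/2$, and $\tilde X=(2S,X_2,\dots,X_d)$ gives such a triple. On the support of $P$, we get $\rho_s(x)=|x_1|+2s$ and $\bar\rho\le2$, so $C_4(f)=1/2$. In every dimension,

$$
\tfrac12+2\epsilon\le\Psi(\epsilon)\le\tfrac12+4\epsilon .
$$

**The price of invariance.** Let the data be standard Gaussian with $d\ge2$, use Euclidean costs, and take $f(x)=x_1$ and $\epsilon=0.01$. Proposition 5 gives the exact minimal expected costs.

| Requirement | Minimal expected cost |
|---|---|
| Valid for $f$ only | 0.798 |
| Invariant, $\delta=0.20$ | 0.861 |
| Invariant, $\delta=0.10$ | 0.924 |
| Invariant, $\delta=0.05$ | 1.054 |

An extra cost of 16% buys 90% validity under every competitor that disagrees with $f$ on at most 1% of the data. A fixed safety margin gives no such guarantee. It sends everyone to one hyperplane, which a competitor can decline at discrepancy zero.

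## 5 CONCLUSION

We determined the optimal form of the cost bound of Pawelczyk et al. (2020), extended it to many models, and gave guarantees that need neither an error bound nor knowledge of the competitor. Invariant recommendations can be generated for any classifier. Under a Gaussian generative model with $p,\delta\le1/2$, their worst-case cost is exactly minimal.

The invariance guarantees are averages over individuals and over the draws of the rule. The lower bounds allow arbitrary Borel competitors, so restricted model classes may admit cheaper rules. Our costs are norms and do not encode immutable features. A question for future work is: *what is the minimal cost of invariance when some features cannot be changed?*

## Appendix A: Proof of proposition 1

**Upper bounds.** Write $r_i=r_{f_i}$. Root $T$ and number its vertices so that each $j\ge2$ has a parent $j'<j$. Pointwise,

$$
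\max_{i\le j}r_i-\max_{i<j}r_i\le r_j-\min\{r_j,r_{j'}\}.
$$

Summing over $j$ gives

$$
\max_ir_i\le\sum_ir_i-\sum_{ij\in T}\min\{r_i,r_j\}.
$$

Assumption 1 and Jensen's inequality give $\overline{cost}(\mathcal G)\le\alpha(\mathbb E_U\max_ir_i)^\gamma$. Since $\min\{r_i,r_j\}=\frac12(r_i+r_j-|r_i-r_j|)$, (2) follows.

For $\{f_1,f_2\}=\{f,g\}$, the bracket in (2) is $\frac12(a_1+a_2+\Delta_{12})$. We have $\Delta_{12}\le\Delta(f,g)$, because $|r_f-r_g|\le|f-g|$. On $H_f^-$, the classifier errs exactly when $y=1$, so $R_f=\pi_f$. Hence

$$
B_f-\mathbb E_{H_f^-}[r_f]=2\pi_f\big(c_f^{\max}+\mathbb E_{H_f^-\cap D^+}[f]\big)\ge0 .
$$

Since $r_f$ vanishes outside $H_f^-\subseteq U$, we get $a_1\le\mathbb E_{H_f^-}[r_f]\le B_f$. Likewise $a_2\le B_g$, which proves (3).

**Sharpness.** For $ij\in T$, put $b_{ij}=\frac12(a_i+a_j-\Delta_{ij})$, which lies in $[0,\min\{a_i,a_j\}]$. Let $J_1=[0,a_1)$. For $j\ge2$, let $J_j$ consist of a subset of $J_{j'}$ of length $b_{jj'}$, together with the next unused interval of length $a_j-b_{jj'}$. Then $|J_i|=a_i$, and $|J_i\triangle J_j|=\Delta_{ij}$ for $ij\in T$. The union of these sets is $[0,Q)$, where $Q>0$ is the bracket in (2).

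On $(\mathbb R^n,\ell_\infty)$, take $f_i(x)=\operatorname{sign}(x_i)|x_i/\alpha|^{1/\gamma}$. Assumption 1 holds with equality. Let $\omega$ be uniform on $[0,Q)$, and generate the data by $x_i=-\alpha Q^\gamma\mathbf 1\{\omega\in J_i\}$ and $y=-1$. Then $x\in U$ and $r_i=Q\,\mathbf 1\{\omega\in J_i\}$. Thus $a_i$ and $\Delta_{ij}$ have the prescribed values, and the cost is always $\alpha Q^\gamma$.

For $n=2$, both classifiers decline all data, so $B_{f_i}=a_i$ and $\Delta(f_1,f_2)=\Delta_{12}$. Hence (3) is an equality. The other three inequalities assumed for (1) are the error bounds for the remaining sign patterns of $(f_1,f_2)$. They follow by reflecting coordinates. ∎

## Appendix B: Proof of proposition 2

Let $n$ be finite at first. Put $\psi_i=-f_i$, $\psi=\max_i\psi_i$ and $\kappa=1/\alpha_n$. Then

$$
\kappa^2=\frac{2(n-1)}{n\alpha^2}-\frac{n-2}{n}L^2,\qquad \kappa\le\frac1\alpha .
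$$

**Step 1: subgradients of pairs.** Fix $x$ with $\psi(x)>0$, and call $i$ active if $\psi_i(x)=\psi(x)$. Let $i,j$ be active, possibly equal. Let $u$ be a convex combination of $v_i\in\partial\psi_i(x)$ and $v_j\in\partial\psi_j(x)$. Every $x'\in H_{f_i}^+\cap H_{f_j}^+$ satisfies $0>\psi(x)+\langle u,x'-x\rangle$. Therefore

$$
\psi(x)\le\|u\|\operatorname{dist}(x,H_{f_i}^+\cap H_{f_j}^+)\le\|u\|\,\alpha\,\psi(x).
$$

For $i=j$, the last inequality follows from any pair containing $i$. Hence $\|u\|\ge1/\alpha$.

**Step 2: subgradients of the family.** Let $v$ have minimal norm in $\partial\psi(x)$. We claim that $\|v\|\ge\kappa$. By Fact 1, $v=\sum_i\lambda_iv_i$ is a convex combination over some active indices, with $\lambda_i>0$, $v_i\in\partial\psi_i(x)$ and $\|v_i\|\le L$.

Put $u_i=v_i-v$. Minimality gives $\langle u_i,v\rangle\ge0$, and $\sum_i\lambda_iu_i=0$. Thus $u_i\perp v$ and $\|u_i\|^2\le L^2-\|v\|^2$. If some $u_i$ vanishes, step 1 gives $\|v\|\ge1/\alpha\ge\kappa$.

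Otherwise, let $e_i=u_i/\|u_i\|$ and $t_i=\lambda_i\|u_i\|$, and choose $i$ with $t_i$ largest. Since $t_i=-\sum_{j\ne i}t_j\langle e_i,e_j\rangle$, some $j$ has $\langle e_i,e_j\rangle\le-1/(n-1)$. Apply step 1 to

$$
u=\frac{\|u_j\|v_i+\|u_i\|v_j}{\|u_i\|+\|u_j\|}=v+\frac{\|u_i\|\|u_j\|}{\|u_i\|+\|u_j\|}(e_i+e_j).
$$

The coefficient of $e_i+e_j$ is at most $\frac12\sqrt{L^2-\|v\|^2}$, so

$$
\frac1{\alpha^2}\le\|u\|^2\le\|v\|^2+(L^2-\|v\|^2)\frac{n-2}{2(n-1)}.
$$

Rearranging gives $\|v\|\ge\kappa$.

**Step 3: distances.** Fix any $x$ and $0<\kappa'<\kappa$. Let $x'$ minimize the coercive continuous function $\max\{\psi,0\}+\kappa'\|\cdot-x\|$. If $\psi(x')>0$, then $\partial\psi(x')$ contains a vector of norm at most $\kappa'$, contradicting step 2. So $\psi(x')\le0$, and comparison with $x$ gives $\kappa'\|x'-x\|\le\max_ir_{f_i}(x)$. Letting $\kappa'\uparrow\kappa$, we find a point at which all scores are nonnegative in the closed ball of radius $\alpha_n\sup_gr_g(x)$ around $x$.

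The same holds for infinite $\mathcal G$ whenever $\sup_gr_g(x)<\infty$, which is the only case to consider. Indeed, every finite subfamily has constant at most $\alpha_\infty$, the sets $\{g\ge0\}$ are closed, and the ball is compact.

Finally, let $x'$ be such a point and let $x_0\in K$. By concavity, $(1-t)x'+tx_0\in K$ for $0<t\le1$. Hence $\operatorname{dist}(x,K)\le\|x-x'\|$, as required.

**Sharpness.** By scaling, take $L=1$. Let $\theta=2/\alpha^2-1\le1$. Since $1+(n-1)\theta=n\kappa^2>0$, there are unit vectors $w_1,\dots,w_n\in\mathbb R^n$ with pairwise inner products $\theta$. Take $f_i(x)=\langle w_i,x\rangle$.

Moving at unit speed in direction $w_i+w_j$ raises both $f_i$ and $f_j$ at rate $\sqrt{(1+\theta)/2}=1/\alpha$. So every pair satisfies the assumption. The mean $v$ of the $w_i$ has $\|v\|=\kappa$ and $\langle w_i,v\rangle=\kappa^2$. Thus $v\in K\subseteq\{\langle v,\cdot\rangle>0\}$. At $x=-v$, all residuals equal $\kappa^2$, while $\operatorname{dist}(x,K)\ge\kappa=\alpha_n\kappa^2$. ∎

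## Appendix C: Proof of proposition 3

### C.1 Simultaneous eating for general measures

**Lemma 1.** *There is a random triple $(X,S,\tilde X)$ with the following properties.*

1. *$X\sim P$, and $S$ is uniform on $[0,M)$ and independent of $X$.*
2. *$\tilde X\sim m/M$.*
3. *Let $m_s(A)=M\Pr(\tilde X\in A,\ S>s)$ and $F_s=\operatorname{supp}m_s$. Then $\|X-\tilde X\|\le\operatorname{dist}(X,F_S)$ almost surely.*

*Proof.* Consider the open set of pairs of triples

$$
O=\big\{\big((x,s,\tilde x),(x',s',\tilde x')\big):\ s<s',\ \|x-\tilde x'\|<\|x-\tilde x\|\big\}.
$$

We construct a law $\nu$ with properties 1 and 2 such that $(\nu\otimes\nu)(O)=0$.

First let $m$ have finite support. Give each atom a capacity equal to its mass. At time $s$, let $e(x,s)$ be the atom nearest to $x$ among those with positive remaining capacity, with ties broken by a fixed order. Decrease the capacity of each atom $a$ at rate $P(e(\cdot,s)=a)$. The rates sum to one and are constant until an atom is exhausted. So the process has finitely many phases and ends at time $M$.

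Put $\tilde X=e(X,S)$. Then

$$
M\Pr(\tilde X=a)=\int_0^MP(e(\cdot,s)=a)\,ds=m(\{a\}).
$$

An atom available at time $s'$ was available at every $s<s'$. Hence $\|x-e(x,s)\|\le\|x-e(x',s')\|$, and $(\nu\otimes\nu)(O)=0$.

For general $m$, choose finitely supported measures of mass $M$ that converge weakly to $m$, and let $\nu_j$ be the resulting laws. Their marginals are tight, so a subsequence converges weakly to some $\nu$, which has properties 1 and 2. Since $O$ is open, Fact 2 gives $(\nu\otimes\nu)(O)=0$.

By Fubini's theorem, for $\nu$-almost every $(x,s,\tilde x)$, the open ball of radius $\|x-\tilde x\|$ around $x$ has $m_s$-measure zero. That ball is therefore disjoint from $F_s$, which is property 3. ∎

### C.2 Main argument

Define $\rho_s(x)=\operatorname{dist}(x,F_s)$ for $s<M$. The measure $m_s$ has mass $M-s$, and $m_t\le m_s\le m_0=m$ for $s\le t$. Thus $\rho_s(x)$ is finite, nondecreasing in $s$ and 1-Lipschitz in $x$. In particular, it is jointly measurable.

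If $r>\rho_s(x)$, the open ball of radius $r$ around $x$ has positive $m_s$-measure. Since $m_s-m_t$ has mass $t-s$, the ball also has positive $m_t$-measure for $t$ slightly above $s$. This proves right-continuity.

**(a)** Write $c(x)=c^*(f,g;x)$. By monotonicity and right-continuity, the set $\{s\in[0,M):\rho_s(x)<c(x)\}$ is an interval $[0,\sigma(x))$, possibly empty. Its length $\sigma(x)$ is Borel by Fubini's theorem, and $c(x)\le\rho_{\sigma(x)}(x)$.

On the event $\rho_S(X)<c(X)$, Lemma 1 gives $\|X-\tilde X\|<c(X)$ almost surely, so $\tilde X\notin H_f^+\cap H_g^+$. Since $\tilde X\in H_f^+$ almost surely, this forces $\tilde X\in H_g^-$. Hence

$$
\mathbb E_P[\sigma]=M\Pr\big(\rho_S(X)<c(X)\big)\le M\Pr(\tilde X\in H_g^-)=\operatorname{disc}(g).
$$

If $c(x)>\rho_\tau(x)$, then $\sigma(x)>\tau$. The tail bound follows from Markov's inequality.

**(b)** Take $g_s=\mathbf 1_{F_s}$. Then $\operatorname{disc}(g_s)=(m-m_s)(\mathbb R^d\setminus F_s)\le s$. The set $H_f^+\cap F_s$ has full $m_s$-measure, so it is dense in $F_s$. Hence $c^*(f,g_s;x)=\rho_s(x)$.

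**(c)** If $\operatorname{disc}(g)\le M/2$, every ball of $m$-measure greater than $M/2$ meets $H_f^+\cap H_g^+$. So $c\le\bar\rho$, and (a) gives

$$
c\le\min\{\rho_\sigma,\bar\rho\}\le G_\lambda+\lambda\sigma,\qquad G_\lambda=\sup_{0\le s\le M}\big(\min\{\rho_s,\bar\rho\}-\lambda s\big).
$$

The functions $\bar\rho$ and $G_\lambda$ are finite and 1-Lipschitz, hence $P$-integrable. Taking expectations proves (5).

For every $0<t<M$, we have $\rho_0\le G_\lambda\le\max\{\rho_t,\bar\rho-\lambda t\}$. By right-continuity, $G_\lambda\downarrow\rho_0=\operatorname{dist}(\cdot,\operatorname{supp}m)$ as $\lambda\to\infty$. Since $G_\lambda\le\bar\rho$, dominated convergence finishes the proof. ∎

## Appendix D: Proof of proposition 4

Condition the triple of Lemma 1 on $S<\tau$. Then $X$ still has law $P$, and $S$ is uniform on $[0,\tau)$ and independent of $X$. Let $E_\tau(x)$ be drawn from the resulting regular conditional law of $\tilde X$ given $X=x$. For every Borel set $A$,

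$$
\Pr(E_\tau(x)\in A)=\frac M\tau\Pr(\tilde X\in A,\ S<\tau)\le\frac{m(A)}\tau .
$$

Taking $A=H_f^-$ shows that $E_\tau$ is a rule. Taking $A=H_g^-$ proves (a).

By Lemma 1, the cost is almost surely at most $\rho_S(X)\le\rho_\tau(X)$. Averaging over $S$ gives the bound on each individual's expected cost. Proposition 3(b) gives $\mathbb E_P[\rho_s]\le\Psi(s)$, and (6) follows.

For the converse, apply $(\epsilon,\delta)$-invariance to the competitor $g_\epsilon$ of Proposition 3(b). With probability at least $1-\delta$, the recommendation lies in $H_f^+\cap H_{g_\epsilon}^+$. It then costs at least $c^*(f,g_\epsilon;x)=\rho_\epsilon(x)$. ∎

## Appendix E: Proof of proposition 5

For $0\le s<p$, put $b_s=\Phi^{-1}(1-p+s)$, and let $Z\sim N(0,1)$. Direct integration and the identity $I'=-\Phi^{-1}$ give

$$
\mathbb E[-Z\mid Z\le b_0]=\frac{I(p)}{1-p},\qquad \int_0^\tau b_s\,ds=I(p)-I(p-\tau). \tag{8}
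$$

**Upper bound.** We first bound $\Psi$ by isoperimetry, following Fawzi et al. (2018). Let $\operatorname{disc}(g)\le s<p$. The set $A=h^{-1}(H_f^+\cap H_g^+)$ has Gaussian measure at least $p-s$, and $c^*(f,g;h(z))\le L_h\operatorname{dist}_2(z,A)$.

By Fact 3, $\Pr(\operatorname{dist}_2(z,A)>t)\le\Phi(b_s-t)$ for $t>0$. The event $h(z)\in H_f^-$ has probability $1-p=\Phi(b_0)$. Therefore

$$
\Pr\big(\operatorname{dist}_2(z,A)>t\mid h(z)\in H_f^-\big)\le\min\Big\{1,\frac{\Phi(b_s-t)}{\Phi(b_0)}\Big\}=\Pr(b_s-Z>t\mid Z\le b_0).
$$

Integrating over $t>0$ gives $\Psi(s)\le L_h\big(b_s+I(p)/(1-p)\big)$. Inserting this in (6) and using (8) proves (7).

**Lower bound.** By scaling and rotation, assume $L_h=1$ and $f(x)=x_1-b_0$. On $H_f^+$, let $\xi(x)=\max\{0,b_\tau-x_1\}$. Since $m(\{x_1\le b_s\})=s$,

$$
W:=\int\xi\,dm=\int_0^\tau(b_\tau-b_s)\,ds .
$$

The function $s\mapsto b_s$ is convex, because $p\le1/2$. Together with $\epsilon=\delta\tau\le\tau/2$, this gives

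$$
W\ge\frac\tau2(b_\tau-b_0)\ge\epsilon\,(b_\tau-b_0).
$$

Hence $q=\epsilon\xi/W$ takes values in $[0,1]$, and $\int q\,dm=\epsilon$.

For $\theta\in[0,1)$, let $g^\theta$ accept exactly those $x\in H_f^+$ for which the fractional part of $\Phi(x_2)+\theta$ is at least $q(x)$. Under $\mu$, that fractional part is uniform and independent of $x_1$. So $\operatorname{disc}(g^\theta)=\int q\,dm=\epsilon$ for every $\theta$. On the other hand, each fixed $x\in H_f^+$ is declined for a set of $\theta$ of length $q(x)$.

Let $\tilde x=E(x)$ for any $(\epsilon,\delta)$-invariant rule $E$. Averaging its guarantee over $\theta$ gives $\mathbb E[q(\tilde x)]\le\delta$, that is, $\mathbb E[\xi(\tilde x)]\le W/\tau$. Since $\tilde x_1\ge b_\tau-\xi(\tilde x)$,

$$
\mathbb E\|\tilde x-x\|_2\ge\mathbb E[\tilde x_1]-\mathbb E_P[x_1]\ge b_\tau-\frac W\tau+\frac{I(p)}{1-p}=\frac1\tau\int_0^\tau b_s\,ds+\frac{I(p)}{1-p}.
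$$

By (8), this is the right side of (7). ∎

## Appendix F: Other prerequisites

The following standard results are used without proof.

**Fact 1 (Subdifferentials).** For finitely many real-valued convex functions on $\mathbb R^d$, the subdifferential of their maximum is the convex hull of the subdifferentials of the active functions. The subdifferential of their sum is the sum of their subdifferentials. Subgradients of an $L$-Lipschitz convex function have norm at most $L$.

**Fact 2 (Weak convergence).** On a Euclidean space, finitely supported probability measures are weakly dense, and every tight sequence of probability measures has a weakly convergent subsequence. If $\nu_j\to\nu$ weakly, then $(\nu\otimes\nu)(O)\le\liminf_j(\nu_j\otimes\nu_j)(O)$ for every open set $O$.

**Fact 3 (Borell, 1975; Sudakov and Tsirelson, 1978).** If $z\sim N(0,I_k)$, $A$ is Borel and $\Pr(z\in A)\ge u\in(0,1)$, then $\Pr(\operatorname{dist}_2(z,A)\le t)\ge\Phi(\Phi^{-1}(u)+t)$ for every $t>0$.
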